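# Weak convergence of an iterative sequence for accretive operators beyond uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aoyama, Iiduka, and Takahashi proved the weak convergence of a projection method for solvable variational inequalities with inverse strongly accretive operators in uniformly convex and 2-uniformly smooth Banach spaces. We replace uniform convexity in their theorem by a weaker condition, called (W). It holds in weakly uniformly convex spaces and in reflexive Opial spaces, passes to $\ell^p$-sums for $1<p<\infty$, and does not imply strict convexity. The result extends to the forward-backward method in $q$-uniformly smooth spaces with (W), under the usual bounds on the parameters. The main tool is a demiclosedness principle for nonexpansive self-mappings in superreflexive spaces with (W). We also show that the theorem becomes false if uniform convexity is replaced by local uniform convexity.

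## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed, and convex. For an operator $A:C\to E$, put

$$S(C,A)=\{u\in C:\langle Au,J(v-u)\rangle\ge0\text{ for all }v\in C\}. \tag{1.1}$$

In a Hilbert space this is the solution set of the classical variational inequality. Given $\alpha>0$, we call $A$ *$\alpha$-inverse strongly accretive* if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C). \tag{1.2}$$

Our starting point is the following theorem.

**Theorem 1.1** (Aoyama, Iiduka, and Takahashi [1]). *Suppose that $E$ is uniformly convex and 2-uniformly smooth with smoothness constant $K$, that $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$, and that $A:C\to E$ is $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Let $x_1\in C$ and*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q_C(x_n-\lambda_nAx_n), \tag{1.3}$$

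*where $0<a\le\lambda_n\le\alpha/K^2$ and $\{\alpha_n\}$ lies in a compact subinterval of $(0,1)$. Then $\{x_n\}$ converges weakly to a point of $S(C,A)$.*

Its model is a theorem on nonexpansive mappings. We write $F(T)$ for the fixed point set of $T$.

**Theorem 1.2** (Reich [18]). *Suppose that $E$ is uniformly convex with a Fréchet differentiable norm and that $T:C\to C$ is nonexpansive with $F(T)\neq\emptyset$. If $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then every sequence $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ in $C$ converges weakly to a point of $F(T)$.*

López, Martín-Márquez, Wang, and Xu [13] extended Theorem 1.1 to the forward-backward method with errors in uniformly convex and $q$-uniformly smooth spaces. Theirs is the result closest to ours. Contreras and Peypouquet [5] compared that method, for square summable steps, with the associated semigroup. García Falset, Kaczor, Kuczumow, and Reich [6] obtained weak convergence theorems in uniformly convex spaces whose duals have the Kadec–Klee property. For strict pseudocontractions, see Sipoş [20].

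Uniform convexity enters the proof of Theorem 1.1 three times. It gives asymptotic regularity, Browder's demiclosedness principle [2], and the uniqueness of the weak cluster point. The classical substitute in the last two steps is Opial's condition [15], but this fails in $L^p[0,1]$ for $p\neq2$. Demiclosedness in certain direct sums was studied by Lin [12]. This leads to the following question.

**Problem 1.3.** How much convexity of the norm does Theorem 1.1 require?

In this paper we show that it suffices for $E$ to have the following property.

**(W)** *If $\{u_n\}$ and $\{v_n\}$ are bounded, $u_n+v_n\rightharpoonup0$, and $\|u_n\|+\|v_n\|-\|u_n+v_n\|\to0$, then $u_n\rightharpoonup0$.*

Here $\rightharpoonup$ denotes weak convergence. All uniformly convex spaces have (W), and so do some 2-uniformly smooth spaces which are neither strictly convex nor Opial.

First, we replace each of the three uses of uniform convexity. The principal step is a demiclosedness principle for self-mappings in superreflexive spaces with (W) (Theorem 2.7). Second, we prove weak convergence of the forward-backward method in $q$-uniformly smooth spaces with (W), for steps in a compact subinterval of the usual range and $\sup\alpha_n<1$ (Theorem 3.1). This contains Theorem 1.1 (see Theorem 3.2), and the same tools extend Theorem 1.2 to superreflexive spaces with (W) and a Fréchet differentiable norm (Theorem 4.1). Finally, we show that Theorem 1.1 fails in a locally uniformly convex, 2-uniformly smooth renorming of $\ell^2$ (Theorem 5.1). Thus (W) cannot simply be omitted, although we do not claim that it is necessary in each individual space.

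## 2. Preliminaries

All spaces are real. Let $1<q\le2$. In a smooth space, $J_qx$ denotes the functional with $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$, so that $J=J_2$. A space is *$q$-uniformly smooth* if its modulus of smoothness is bounded by a multiple of $\tau^q$. Such a space is superreflexive and has a Fréchet differentiable norm. When $q=2$, the *smoothness constant* is the least $K\geq1$ such that

$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\le\|x\|^2+K^2\|y\|^2\qquad(x,y\in E).$$

**Lemma 2.1** (Xu [21]). *A smooth Banach space $E$ is $q$-uniformly smooth if and only if there is $\kappa>0$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa\|y\|^q\qquad(x,y\in E). \tag{2.1}$$

For $q=2$, a standard argument shows that one may take $\kappa=K^2$. Indeed, $f(t)=K^2t^2\|y\|^2-\|x+ty\|^2$ is continuous and midpoint convex, so $f(1)\ge f(0)+f'(0)$.

**Theorem 2.2** (Pisier [16]). *Every superreflexive space has an equivalent norm which is $p$-uniformly smooth for some $p\in(1,2]$.*

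A retraction $Q$ of $E$ onto $C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for $x\in E$ and $t\ge0$.

**Lemma 2.3** (see [17] and [1, Lemma 2.6]). *A retraction $Q$ of a smooth Banach space $E$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle x-Qx,J(v-Qx)\rangle\le0$ for all $x\in E$ and $v\in C$.*

A set-valued operator $B$ is *accretive* if $\|y-y'\|\le\|y-y'+r(v-v')\|$ whenever $v\in By$, $v'\in By'$, and $r>0$. In a smooth space this is equivalent to $\langle v-v',J(y-y')\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. Then $(I+rB)^{-1}$ is a nonexpansive mapping of $E$ into the domain $D(B)$.

A space is *weakly uniformly convex* if $a_n-b_n\rightharpoonup0$ whenever $a_n,b_n$ are unit vectors with $\|a_n+b_n\|\to2$. It satisfies *Opial's condition* if $x_n\rightharpoonup x$ and $y\neq x$ imply $\liminf\|x_n-x\|<\liminf\|x_n-y\|$.

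**Lemma 2.4.** *The following spaces have* (W):

(i) *weakly uniformly convex spaces, and in particular uniformly convex spaces;*

(ii) *reflexive spaces with Opial's condition, and in particular finite-dimensional spaces;*

(iii) *$\ell^p$-sums, $1<p<\infty$, of finitely or countably many spaces with* (W).

*Proof.* Let $u_n,v_n$ be as in (W).

(i) It suffices to find a weakly null subsequence in every subsequence of $\{u_n\}$. So assume that $\|u_n\|\to r$ and $\|v_n\|\to s$. The case $rs=0$ is clear. Otherwise put $a_n=u_n/\|u_n\|$ and $b_n=v_n/\|v_n\|$. Then $\|ra_n+sb_n\|\to r+s$, and testing with norming functionals of $ra_n+sb_n$ gives $\|a_n+b_n\|\to2$. Both $a_n-b_n$ and $ra_n+sb_n$ are therefore weakly null, and so is $a_n$.

(ii) If the conclusion fails, pass to a subsequence along which $u_n\rightharpoonup u\ne0$ and all the limits below exist. Then $v_n\rightharpoonup-u$, and we reach the contradiction

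$$\lim\|u_n+v_n\|\le\lim\|u_n-u\|+\lim\|v_n+u\|<\lim\|u_n\|+\lim\|v_n\|.$$

(iii) Put $c_n(k)=\|u_n(k)+v_n(k)\|$ and $s_n(k)=\|u_n(k)\|+\|v_n(k)\|$. Since $\|u_n+v_n\|=\|c_n\|_p\le\|s_n\|_p\le\|u_n\|+\|v_n\|$, we have

$$\sum_k\big(s_n(k)-c_n(k)\big)^p\le\|s_n\|_p^p-\|c_n\|_p^p\to0.$$

Hence $u_n(k)\rightharpoonup0$ for every $k$. As $\{u_n\}$ is bounded, $u_n\rightharpoonup0$. □

*Remark 2.5.* Let $X$ be a 2-uniformly smooth plane whose unit circle contains a segment, for instance $\mathbb R^2$ with the norm (5.1) below. Then $L^4[0,1]\oplus_2X$ is 2-uniformly smooth and has (W), but it is not strictly convex and fails Opial's condition.

In a reflexive space, every bounded family has a weak limit along every ultrafilter $\mathcal U$ on its index set. We denote it by $w\text{-}\lim_{\mathcal U}$.

**Lemma 2.6.** *Let $E$ be reflexive with* (W)*, and let $\{u_i\}$, $\{v_i\}$ be bounded families. If $w\text{-}\lim_{\mathcal U}(u_i+v_i)=0$ and $\lim_{\mathcal U}(\|u_i\|+\|v_i\|-\|u_i+v_i\|)=0$, then $w\text{-}\lim_{\mathcal U}u_i=0$.*

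*Proof.* Let $u=w\text{-}\lim_{\mathcal U}u_i$. In $E\times E\times\mathbb R$, the point $(u,0,0)$ lies in the weak closure of the set of triples $(u_i,\,u_i+v_i,\,\|u_i\|+\|v_i\|-\|u_i+v_i\|)$. In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set [14, Section 2.8]. Applying (W) to such a sequence gives $u=0$. □

We now prove the demiclosedness principle. The usual proof shows that convex combinations of approximate fixed points are approximate fixed points. Under (W) this is false, since even $F(T)$ need not be convex. Instead, we apply a resolvent after each averaging. Property (W) shows that the weak limit does not change, and superreflexivity shows that a kind of variance can be made small. The variance estimate is in the spirit of the concentration argument of Kalton and Randrianarivony [10].

**Theorem 2.7.** *Let $C$ be a closed convex subset of a superreflexive space $E$ with* (W)*, and let $T:C\to C$ be nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$, and $\|x_n-Tx_n\|\to0$, then $Tx=x$.*

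*Proof.* The set

$$D=\{y\in C:\limsup_n\|y-x_n\|\le\sup_{i,j}\|x_i-x_j\|\}$$

is bounded, closed, convex, and $T$-invariant. It contains every $x_n$, and hence $x$. Let $M$ be its diameter. For $r>0$ and $z\in D$, let $R_rz\in D$ be the fixed point of the contraction $y\mapsto(z+rTy)/(1+r)$. Then $R_r$ is nonexpansive, and

$$\|R_rz-TR_rz\|\le M/r,\qquad\|R_rz-z\|\le r\|z-Tz\|. \tag{2.2}$$

Let $\varphi$ be the $p$th power of the norm given by Theorem 2.2. By Lemma 2.1 there is $L>0$ such that $\varphi(g+h)\le\varphi(g)+\langle h,\varphi'(g)\rangle+L\|h\|^p$. Consequently, if a bounded family $\{g_i\}$ has weak limit $g$ along an ultrafilter, then

$$\lim\varphi(g_i)\le\varphi(g)+L\lim\|g_i-g\|^p. \tag{2.3}$$

Let $\mathcal Y$ be the set of ultrafilters $\mathcal U$ on $D$ such that

$$w\text{-}\lim_{y,\mathcal U}y=x,\qquad\lim_{y,\mathcal U}\|y-Ty\|=0.$$

Fix a free ultrafilter $\mathcal N$ on $\mathbb N$. Its image under $n\mapsto x_n$ belongs to $\mathcal Y$, so $\mathcal Y\neq\emptyset$. For $\mathcal U\in\mathcal Y$, put

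$$V(\mathcal U)=\sup_G\Big\{\lim_{y,\mathcal U}\varphi(Gy)-\varphi\big(w\text{-}\lim_{y,\mathcal U}Gy\big)\Big\},$$

where $G$ runs over the mappings $D\to E$ which are nonexpansive in the original norm. By (2.3), $0\le V(\mathcal U)\le LM^p$. We shall show that $V_0=\inf_{\mathcal Y}V$ is zero.

Fix $\mathcal U\in\mathcal Y$ and $t\in(0,1)$. Choose $r_n\to\infty$ with $r_n\|x_n-Tx_n\|\to0$, and define

$$H_ny=R_{r_n}\big((1-t)y+tx_n\big)\qquad(y\in D).$$

Comparing $H_ny$ with $R_{r_n}y$ and with $R_{r_n}x_n$, we obtain from (2.2) that

$$\begin{aligned}\|H_ny-y\|&\le t\|x_n-y\|+r_n\|y-Ty\|,\\ \|x_n-H_ny\|&\le(1-t)\|x_n-y\|+r_n\|x_n-Tx_n\|.\end{aligned} \tag{2.4}$$

Consider the product ultrafilter on $\mathbb N\times D$ whose limits are the iterated limits $\lim_{n,\mathcal N}\lim_{y,\mathcal U}$. Let $\mathcal U'$ be its image under $(n,y)\mapsto H_ny$. Along the product ultrafilter, $x_n-y$ tends weakly to $0$, and the last term in each line of (2.4) tends to $0$. Lemma 2.6, applied to $H_ny-y$ and $x_n-H_ny$, shows that $H_ny$ tends weakly to $x$. Also $\|H_ny-TH_ny\|\le M/r_n$. Hence $\mathcal U'\in\mathcal Y$.

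Next we estimate $V(\mathcal U')$. Let $G:D\to E$ be nonexpansive, and put

$$g_n=w\text{-}\lim_{y,\mathcal U}GH_ny,\qquad g=w\text{-}\lim_{n,\mathcal N}g_n=w\text{-}\lim_{y,\mathcal U'}Gy.$$

By the first line of (2.4), each $g_n$ is within $tM$ of $w\text{-}\lim_{y,\mathcal U}Gy$. Thus $\|g_n-g\|\le2tM$. Since $(1-t)^{-1}GH_n$ is nonexpansive and $\varphi$ is $p$-homogeneous,

$$\lim_{y,\mathcal U}\varphi(GH_ny)\le\varphi(g_n)+(1-t)^pV(\mathcal U).$$

Take the limit along $\mathcal N$, apply (2.3) to $\{g_n\}$, and take the supremum over $G$. This gives

$$V_0\le V(\mathcal U')\le(1-t)V(\mathcal U)+L(2tM)^p.$$

Taking the infimum over $\mathcal U$, we get $V_0\le L(2M)^pt^{p-1}$. Letting $t\to0$ gives $V_0=0$.

Finally, the choice $Gy=y-x$ shows that $\lim_{y,\mathcal U}\varphi(y-x)\le V(\mathcal U)$. Hence $\inf_{\mathcal U\in\mathcal Y}\lim_{y,\mathcal U}\|y-x\|=0$. Since $\|x-Tx\|\le2\|y-x\|+\|y-Ty\|$ for every $y\in D$, we conclude that $Tx=x$. □

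The next lemma adapts to (W) an argument of Reich [18] and Bruck [3].

**Lemma 2.8.** *Let $E$ have* (W) *and a Fréchet differentiable norm. Let $T_n$ be nonexpansive self-mappings of a convex set $C\subset E$, and let $x_{n+1}=T_nx_n$. Then at most one weak subsequential limit of $\{x_n\}$ belongs to $\bigcap_nF(T_n)$.*

*Proof.* Suppose that $u\neq v$ are common fixed points with $x_{n_k}\rightharpoonup u$ and $x_{m_k}\rightharpoonup v$. We may assume $n_k<m_k$. The sequence $\|x_n-v\|$ is nonincreasing. For $t\in(0,1)$, put

$$z_k=T_{m_k-1}\cdots T_{n_k}\big((1-t)v+tx_{n_k}\big).$$

Then $\|z_k-v\|\le t\|x_{n_k}-v\|$ and $\|x_{m_k}-z_k\|\le(1-t)\|x_{n_k}-v\|$. Since $\|x_{n_k}-v\|-\|x_{m_k}-v\|\to0$, property (W) applies to $z_k-v$ and $x_{m_k}-z_k$, and gives $z_k\rightharpoonup v$. By Fréchet differentiability at $v-u$ and the boundedness of $\{x_n\}$,

$$\|v-u\|\le\liminf_k\|z_k-u\|\le\liminf_k\|v-u+t(x_{n_k}-v)\|=(1-t)\|v-u\|+o(t)$$

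as $t\to0$. This is impossible for small $t$. □

The last lemma gives asymptotic regularity in an arbitrary Banach space. For the iteration of a single mapping, results of this kind are due to Ishikawa [9] and to Reich and Shafrir [19]; here the steps vary freely in an interval. The proof combines Kobayashi's recursive inequality [11] with a maximum principle, obtained by the familiar device of penalizing a difference of times. For a related use of random walks, see [4].

**Lemma 2.9.** *Let $B$ be an accretive operator in a Banach space. Let $\{x_n\}$ and $\{y_n\}$ be bounded, let $\{w_n\}$ converge strongly, and suppose that*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n,\qquad\frac{x_n-y_n}{\lambda_n}-w_n\in By_n,$$

*where $0\le\alpha_n\le c<1$ and $0<a\le\lambda_n\le b$. Then $\|x_n-y_n\|\to0$.*

*Proof.* The definition of accretivity with $r=\lambda_n\lambda_m/(\lambda_n+\lambda_m)$ gives

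$$\|y_n-y_m\|\le\frac{\lambda_m\|x_n-y_m\|+\lambda_n\|y_n-x_m\|}{\lambda_n+\lambda_m}+b\|w_n-w_m\|. \tag{2.5}$$

Put

$$z_{2n}=x_n,\quad z_{2n+1}=y_n,\quad\tau_{2n}=\sum_{i<n}(1-\alpha_i)\lambda_i,\quad\tau_{2n+1}=\tau_{2n}+\lambda_n.$$

Then $z_{2n+2}=(1-\alpha_n)z_{2n+1}+\alpha_nz_{2n}$, and $\tau$ satisfies the same identity. For a pair $P=(k,l)$, write $d(P)=\|z_k-z_l\|$ and $\sigma(P)=\tau_k-\tau_l$. By $P\to\infty$ we mean $\min\{k,l\}\to\infty$. Since $(1-\alpha_i)\lambda_i\ge(1-c)a$, a bound on $|\sigma(P)|$ gives a bound on $|k-l|$.

For $k>l\ge3$, define pairs $P',P''$ and a weight $\theta$ as follows.

| Case | $P'$ | $P''$ | $\theta$ |
|---|---|---|---|
| $l=2m+2$ | $(k,l-1)$ | $(k,l-2)$ | $1-\alpha_m$ |
| $l$ odd, $k=2n+2$ | $(k-1,l)$ | $(k-2,l)$ | $1-\alpha_n$ |
| $l=2m+1$, $k=2n+1$ | $(k-1,l)$ | $(k,l-1)$ | $\lambda_m/(\lambda_n+\lambda_m)$ |

In every case $\theta\ge\min\{1-c,a/(2b)\}>0$, and $\sigma(P')$ and $\sigma(P'')$ differ from $\sigma(P)$ by at most $b$. Using (2.5) in the third case, we also have

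$$\begin{aligned}\sigma(P)&=\theta\sigma(P')+(1-\theta)\sigma(P''),\\ d(P)&\le\theta d(P')+(1-\theta)d(P'')+o(1)\qquad(P\to\infty).\end{aligned} \tag{2.6}$$

Starting from $k\ge l$, repetition of $P\mapsto P'$ reaches a diagonal pair after at most $k-l+2$ steps. Call the number of steps the *rank* of $P$. Call a sequence $P_j\to\infty$ of such pairs *admissible* if $\sigma(P_j)$ is bounded and the rank is constant. Every sequence $P_j\to\infty$ with $\sigma(P_j)$ bounded has an admissible subsequence, after interchanging entries where necessary.

Let $d_0$ be the upper limit of $d(P)$ as $P\to\infty$ subject to $|\sigma(P)|\le b$. For $\varepsilon>0$ put $f=d-\varepsilon|\sigma|$. We first show that

$$s:=\limsup_{P\to\infty}f(P)\le d_0. \tag{2.7}$$

Suppose that $s>d_0$. Since $d$ is bounded, there is an admissible sequence with $f(P_j)\to s$. Choose one of least rank. As $s>d_0$, we have $|\sigma(P_j)|>b$ for large $j$. So the rank is positive, and $\sigma(P_j)$, $\sigma(P_j')$, $\sigma(P_j'')$ have the same sign. By (2.6),

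$$f(P_j)\le\theta_jf(P_j')+(1-\theta_j)f(P_j'')+o(1).$$

Both $f(P_j')$ and $f(P_j'')$ have upper limit at most $s$, and $\inf\theta_j>0$. Hence $f(P_j')\to s$. This contradicts the minimality of the rank and proves (2.7).

Letting $\varepsilon\to0$ in (2.7), we see that $\limsup d(P_j)\le d_0$ whenever $P_j\to\infty$ and $\sigma(P_j)$ is bounded. Now choose an admissible sequence of least rank with $d(P_j)\to d_0$. If its rank were positive, (2.6) would give $d(P_j')\to d_0$ in the same way. So its rank is zero, and $d_0=0$. Since $\sigma(2n+1,2n)=\lambda_n\le b$, it follows that $\|y_n-x_n\|\to0$. □

## 3. Weak convergence theorem

We prove the main result in the forward-backward setting of [13], and then specialize it to (1.3).

**Theorem 3.1.** *Let $1<q\le2$, let $E$ be a $q$-uniformly smooth Banach space with* (W)*, and let $\kappa$ satisfy (2.1). Let $C\subset E$ be closed and convex, let $\alpha>0$, and let $A:C\to E$ satisfy*

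$$\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q\qquad(x,y\in C).$$

*Let $B$ be $m$-accretive with $D(B)\subset C$, and assume that $Z=(A+B)^{-1}0$ is nonempty. Let $x_1\in C$ and*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n), \tag{3.1}$$

*where $0\le\alpha_n\le c<1$ and $0<a\le\lambda_n\le b<(q\alpha/\kappa)^{1/(q-1)}$. Then $\{x_n\}$ converges weakly to a point $z\in Z$, and $Ax_n\to Az$ strongly.*

*Proof.* For $\lambda>0$ put $S_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$. This maps $C$ into $C$, and $F(S_\lambda)=Z$. By (2.1),

$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(q\alpha-\kappa\lambda^{q-1})\|Ax-Ay\|^q. \tag{3.2}$$

Hence $S_\lambda$ is nonexpansive for $\lambda\in[a,b]$, and so is $T_n=\alpha_nI+(1-\alpha_n)S_{\lambda_n}$. Moreover, $F(T_n)=Z$.

Put $y_n=S_{\lambda_n}x_n$ and let $u\in Z$. By (3.2) and the convexity of $\|\cdot\|^q$,

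$$\|x_{n+1}-u\|^q\le\|x_n-u\|^q-(1-c)a(q\alpha-\kappa b^{q-1})\|Ax_n-Au\|^q.$$

Thus $\{x_n\}$ and $\{y_n\}$ are bounded, and $Ax_n\to Au$. Since

$$v_n:=\frac{x_n-y_n}{\lambda_n}-Ax_n\in By_n,$$

Lemma 2.9 gives $\|x_n-y_n\|\to0$.

Next, $y_n=(I+aB)^{-1}(y_n+av_n)$, and therefore

$$\|y_n-S_ax_n\|\le\|y_n+av_n-x_n+aAx_n\|=(1-a/\lambda_n)\|x_n-y_n\|.$$

Hence $\|x_n-S_ax_n\|\to0$. By Theorem 2.7, every weak subsequential limit of $\{x_n\}$ lies in $F(S_a)=Z$. By Lemma 2.8, there is at most one such limit. Since $E$ is reflexive, $\{x_n\}$ converges weakly to a point $z\in Z$. Taking $u=z$ above gives $Ax_n\to Az$. □

**Theorem 3.2.** *Let $E$ be a 2-uniformly smooth Banach space with* (W) *and smoothness constant $K$. Let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$, and let $A:C\to E$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Suppose that*

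$$0\le\alpha_n\le c<1,\qquad0<a\le\lambda_n\le b<2\alpha/K^2.$$

*Then, for every $x_1\in C$, the sequence (1.3) converges weakly to a point $z\in S(C,A)$, and $Ax_n\to Az$ strongly.*

*Proof.* For $x\in C$, let $Bx$ be the cone of all $w\in E$ with $\langle w,J(v-x)\rangle\le0$ for every $v\in C$. For $x\notin C$, let $Bx=\emptyset$. Adding the defining inequalities at two points shows that $B$ is accretive. By Lemma 2.3, $x\in Q_Cx+\lambda BQ_Cx$ for all $x\in E$ and $\lambda>0$. So $B$ is $m$-accretive and $(I+\lambda B)^{-1}=Q_C$. Also $(A+B)^{-1}0=S(C,A)$. Apply Theorem 3.1 with $q=2$ and $\kappa=K^2$. □

By Lemma 2.4(i), Theorem 3.2 contains Theorem 1.1. What is new is the class of spaces. In uniformly convex spaces, parameter ranges of this form already appear in [13].

*Remark 3.3.* The weak convergence in Theorem 3.1 persists under summable errors, by a standard argument. Let $x_n\in C$, and suppose that $\rho_k=\sum_{n\ge k}\|x_{n+1}-T_nx_n\|$ is finite. The exact iteration started from $x_k$ at time $k$ stays within $\rho_k$ of $\{x_n\}$ and converges weakly to some $z_k\in Z$. Thus $\|z_k-z_l\|\le\rho_k+\rho_l$. As $Z$ is closed, $z_k\to z\in Z$, and it follows that $x_n\rightharpoonup z$.

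## 4. Applications

We first extend Theorem 1.2. Since uniformly convex spaces are superreflexive and have (W), the following result contains it.

**Theorem 4.1.** *Let $E$ be a superreflexive space with* (W) *and a Fréchet differentiable norm. Let $C\subset E$ be closed and convex, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Let $x_1\in C$ and $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$. Then $\{x_n\}$ converges weakly to a point of $F(T)$.*

*Proof.* Intersecting $C$ with a large closed ball centered at a fixed point, we may assume that $C$ is bounded. Cominetti, Soto, and Vaisman [4] proved that, in every normed space,

$$\|x_{n+1}-Tx_{n+1}\|\le\operatorname{diam}(C)\Big(\pi\sum_{i\le n}\alpha_i(1-\alpha_i)\Big)^{-1/2}.$$

So $\|x_n-Tx_n\|\to0$. The conclusion follows from Theorem 2.7, Lemma 2.8, and reflexivity. □

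For $0\le k<1$, a mapping $T$ is *$k$-strictly pseudocontractive* if $I-T$ is $(1-k)/2$-inverse strongly accretive. The next theorem replaces uniform convexity by (W) in [1, Theorem 4.2] and [20, Theorem 2.3]. The reduction is the one used in [20].

**Theorem 4.2.** *Let $E$ be 2-uniformly smooth with* (W)*, and let $\kappa$ satisfy (2.1) with $q=2$. Let $T$ be a $k$-strictly pseudocontractive self-mapping of a closed convex set $C\subset E$ with $F(T)\neq\emptyset$. Put $s=(1-k)/\kappa$. If $\beta_n\in[0,s]$ and $\sum\beta_n(s-\beta_n)=\infty$, then every sequence $x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n$ in $C$ converges weakly to a point of $F(T)$.*

*Proof.* Taking $x=0$ in (2.1) gives $\kappa\ge1$, so $S=(1-s)I+sT$ maps $C$ into itself. It is nonexpansive by (3.2), and $F(S)=F(T)$. Apply Theorem 4.1 to $S$ with $\alpha_n=1-\beta_n/s$. □

## 5. A counterexample

A space is *locally uniformly convex* if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$. Such a space is strictly convex and has the Kadec–Klee property. We show that this is not enough for Theorem 1.1, however small the step. The idea of moving an orbit by slow successive rotations comes from Genel and Lindenstrauss [7] and Hundal [8]. We use such an orbit to drive one further coordinate back and forth.

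**Theorem 5.1.** *There exist a locally uniformly convex and 2-uniformly smooth space $E$ isomorphic to $\ell^2$, a closed convex set $C\subset E$ with a sunny nonexpansive retraction $Q_C$, an inverse strongly accretive operator $A:C\to E$ with $S(C,A)\neq\emptyset$, and a point $x_1\in C$ with the following property. For every $\lambda\in(0,1]$, the sequence (1.3) with $\alpha_n=1/2$ and $\lambda_n=\lambda$ does not converge weakly.*

*Proof.* Let $H=\ell^2$, with norm $|\cdot|$, inner product $(\cdot,\cdot)$, and standard basis $\{e_k\}_{k\geq1}$. Put

$$\theta_k=\eta^{k^2},\qquad\varepsilon_k=\theta_k^{3/2},\qquad\gamma=26^{-2},$$

where $\eta>0$ is a small absolute constant, to be fixed in Step 4. In particular we require $\sum\theta_k^{1/2}\le1$. Let $\Delta$ be the diagonal operator $\Delta e_k=\varepsilon_ke_k$.

*Step 1: the space.* On $\mathbb R\times H$, the Minkowski functional of the convex set $\{(t,y):(|t|-1)_+^2+|y|^2\le1\}$ is the norm

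$$N(t,y)=\begin{cases}|y|,&|t|\le|y|,\\ (t^2+|y|^2)/(2|t|),&|t|>|y|.\end{cases} \tag{5.1}$$

Put $s(t,y)=\min\{1,|y|^2/t^2\}$, with $s(0,y)=1$. The gradient of $N^2/2$ is $\big((1-s^2)t/4,\ (1+s)y/2\big)$. It is continuous, is linear on $|t|\le|y|$, and has a bounded derivative on $|t|>|y|$. Hence it is Lipschitz.

Let $P_k$ be the orthogonal projection onto the closed span of $\{e_j:j\ge k\}$. Put $\omega_1=1$ and $\omega_{k+1}=\gamma(\varepsilon_k-\varepsilon_{k+1})$, so that $\sum_{k>j}\omega_k=\gamma\varepsilon_j$. Let $E=\mathbb R\times H$ with

$$\|(t,y)\|^2=|y|^2+\sum_k\omega_kN(t,P_ky)^2. \tag{5.2}$$

This lies between $(t^2+|y|^2)/4$ and $3(t^2+|y|^2)$. Its gradient is Lipschitz, so $E$ is 2-uniformly smooth by Lemma 2.1. With $s_k=s(t,P_ky)$, termwise differentiation gives

$$J(t,y)=(\mu t,\ my-\Gamma y), \tag{5.3}$$

where

$$\mu=\tfrac14\sum_k\omega_k(1-s_k^2)\in[0,1],\qquad m=1+\tfrac12\sum_k\omega_k(1+s_k)\ge1,$$

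and $\Gamma$ is diagonal with $j$th entry $\frac12\sum_{k>j}\omega_k(1+s_k)\in[0,\gamma\varepsilon_j]$.

If $|t|\le|y|$, then $(1-s_k^2)t^2\le2(t^2-|P_ky|^2)_+\le2\sum_{j<k}(y,e_j)^2$. If $|t|>2|y|$, then $s_1\le1/4$. Therefore

$$\mu t^2\le\gamma(\Delta y,y)\quad\text{if }|t|\le|y|,\qquad\mu\ge\tfrac15\quad\text{if }|t|>2|y|. \tag{5.4}$$

To check local uniform convexity, let $x=(t,y)$ and $x_n=(t_n,y_n)$ be as in its definition. Then $\{x_n\}$ is bounded. Each term of (5.2) makes a nonnegative contribution to $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2$, so each contribution tends to zero. The first gives $y_n\to y$. For a cluster point $t'$ of $\{t_n\}$, the others give

$$2N(t,P_ky)^2+2N(t',P_ky)^2=N(t+t',2P_ky)^2.$$

Letting $k\to\infty$ yields $2t^2+2t'^2=(t+t')^2$, so $t'=t$. Hence $x_n\to x$.

Let $C=[0,1/4]\times H$, and let $Q_C$ replace $t$ by its nearest point in $[0,1/4]$. Since $\mu\ge0$, Lemma 2.3 shows that $Q_C$ is sunny and nonexpansive.

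*Step 2: the operator.* Given two points $(t,y)$ and $(t',y')$, we write $\delta f$ for the difference of the values of $f$ at these points.

Identify the span of $e_k,e_{k+1}$, called the $k$th plane, with $\mathbb C$ by $e_k=1$ and $e_{k+1}=i$. Let $M_k$ be the maximal monotone operator in this plane which is the sum of multiplication by $-i\tan\theta_k$ and the normal cone of $\{\operatorname{Re}\zeta\ge0\}$. Let $U_k:H\to H$ be the orthogonal projection onto the plane followed by $I-(I+M_k)^{-1}$. Then $(\delta U_k,\delta y)\ge|\delta U_k|^2$. For $\zeta$ in the plane,

$$U_k\zeta=-i\sin\theta_k\,e^{i\theta_k}\zeta\quad\text{if }\operatorname{Re}(e^{i\theta_k}\zeta)\ge0,\qquad U_k\zeta=0\quad\text{if }\zeta\in i[0,\infty). \tag{5.5}$$

Let $W_k$ be the identity minus the metric projection of $H$ onto the closed ball with center $-e_k$ and radius $3/2$. Again $(\delta W_k,\delta y)\ge|\delta W_k|^2$. Put $\phi_k(y)=(|y+e_k|-7/4)_+$. We claim that

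$$(\delta W_k,\delta y)\ge|\delta y|^2/13\quad\text{if }\phi_k(y)+\phi_k(y')>0. \tag{5.6}$$

Say $\phi_k(y)>0$. Let $u,u'$ be the projections of $y+e_k,y'+e_k$ onto the ball of radius $3/2$ about $0$. Then $y+e_k-u=ru$ with $r\ge1/6$, and $2(u,u-u')\ge|u-u'|^2$. Together with the variational inequality for $u'$, this gives $(\delta y,u-u')\ge\frac{13}{12}|u-u'|^2$. So $|u-u'|\le\frac{12}{13}|\delta y|$, which proves (5.6).

For $(t,y)\in C$, define

$$g_k(t,y)=\begin{cases}-(\phi_k(y)-t)_+,&k\text{ odd},\\ (\phi_k(y)-\frac14+t)_+,&k\text{ even},\end{cases}$$

and put

$$g=\sum_k\theta_kg_k,\qquad A_0=\sum_kU_k+\sum_k\varepsilon_kW_k+\Delta,\qquad A(t,y)=(g(t,y),A_0y).$$

The series converge pointwise. For $\sum U_k$, note that the planes of odd index are mutually orthogonal, as are those of even index. Since $A(t,0)=0$, the set $S(C,A)$ is nonempty.

*Step 3: inverse strong accretivity.* Write $d=(\delta A_0,\delta y)=d_1+d_2+d_3$, according to the three terms of $A_0$. Each $d_j$ is nonnegative. By the orthogonality just noted and $\sum\varepsilon_k\le1$,

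$$|\delta A_0|\le\sqrt{2d_1}+\sqrt{d_2}+\sqrt{d_3}\le2\sqrt d. \tag{5.7}$$

Take $\mu,m,\Gamma$ at the point $(\delta t,\delta y)$. Since $|\Gamma\delta y|^2\le\gamma d_3$, (5.3) and (5.7) give

$$\langle\delta A,J(\delta t,\delta y)\rangle\ge\mu\,\delta t\,\delta g+\tfrac{12}{13}d. \tag{5.8}$$

Each $g_k$ is a nondecreasing 1-Lipschitz function of $t-\phi_k(y)$ or of $t+\phi_k(y)$. Hence $|\delta g_k|\le|\delta t|+|\delta y|$, and $\delta t\,\delta g\ge0$ when $|\delta t|\ge|\delta y|$. Also, $g_k$ vanishes on $C$ wherever $\phi_k$ does.

Suppose that $|\delta t|\le2|\delta y|$. Let $\Lambda$ be the set of $k$ with $\phi_k(y)+\phi_k(y')>0$. By the Cauchy–Schwarz inequality and (5.6),

$$|\delta g|^2\le9|\delta y|^2\Big(\sum_{k\in\Lambda}\theta_k\Big)^2\le9|\delta y|^2\sum_{k\in\Lambda}\varepsilon_k\le117d_2\le121d.$$

If $\delta t\,\delta g<0$, then $|\delta t|<|\delta y|$, and (5.4) gives $|\mu\,\delta t|\le\sqrt{\gamma d}$. So in any case $\mu\,\delta t\,\delta g\ge-\frac{11}{26}d$. The right side of (5.8) is thus at least $d/2\ge(|\delta g|^2+|\delta A_0|^2)/250$.

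Suppose instead that $|\delta t|>2|\delta y|$. Then $|\delta g|\le\frac32|\delta t|$, and (5.4) gives $\mu\,\delta t\,\delta g\ge\frac2{15}|\delta g|^2$. By (5.7), the right side of (5.8) is again at least $(|\delta g|^2+|\delta A_0|^2)/250$.

Therefore $A$ is $\frac1{750}$-inverse strongly accretive.

*Step 4: the $H$-component of the orbit.* Let $x_1=(0,e_1)$, write $x_n=(t_n,y_n)$, and put $h=\lambda/2\le1/2$. Then $y_{n+1}=(I-hA_0)y_n$, and $I-hA_0$ is nonexpansive on $H$ by (5.7). We compare $\{y_n\}$ with an explicit sequence. All $O$-constants below are absolute; in particular they do not depend on $h$.

Put $\rho_k=1+ih\sin\theta_k\,e^{i\theta_k}=1-h+h\cos\theta_k\,e^{i\theta_k}$. Then

$$|\rho_k|\le1,\qquad|\rho_k-1|\le h\theta_k,\qquad\rho_k=\exp\big(ih\theta_k+O(h\theta_k^2)\big).$$

Let $n_k=\lfloor(\pi/2-\theta_k)/\arg\rho_k\rfloor$. Then $h\theta_kn_k=\pi/2+O(\theta_k)$ and $\rho_k^{n_k}=i+O(\theta_k)$. For small $\eta$ we have $1\le h\theta_kn_k\le2$. Form $\{\hat y_n\}$ by listing, for $k=1,2,\dots$ in turn, the block of points $\rho_k^j$, $0\le j<n_k$, of the $k$th plane.

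A point $\zeta$ of the $k$th block has $|\zeta|\le1$ and argument in $[0,\pi/2-\theta_k]$. By (5.5), $\zeta-hU_k\zeta=\rho_k\zeta$ and $|U_{k+1}\zeta|\le\theta_{k+1}$. For $l\notin\{k,k+1\}$ we have $U_l\zeta=0$ by (5.5), and $W_l\zeta=0$ because $|\zeta+e_l|\le\sqrt2$. Moreover, $|W_k\zeta|,|W_{k+1}\zeta|\le1/2$ and $|\Delta\zeta|\le\varepsilon_k$. Thus $|A_0\zeta-U_k\zeta|\le\theta_{k+1}+2\varepsilon_k$, and

$$\begin{aligned}\sum_n|\hat y_{n+1}-(I-hA_0)\hat y_n|&\le\sum_k\Big(hn_k(\theta_{k+1}+2\varepsilon_k)+|\rho_k^{n_k}-i|\Big)\\&=O\Big(\sum_k\big(\theta_{k+1}/\theta_k+\theta_k^{1/2}\big)\Big).\end{aligned}$$

Fix $\eta$ so small that this is at most $1/32$. By nonexpansiveness, $|y_n-\hat y_n|\le1/32$ for all $n$. Since $|\rho_k^j-1|\le jh\theta_k$, the $k$th block begins with a run of at least $1/(32h\theta_k)$ consecutive indices for which $|y_n-e_k|\le1/16$. On this run,

$$\tfrac3{16}\le\phi_k(y_n)\le\tfrac5{16},\qquad\phi_l(y_n)=0\quad(l\ne k). \tag{5.9}$$

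*Step 5: divergence.* Suppose that $t_n\to t_\infty\le1/8$. For large odd $k$, we have $t_n\le5/32$ on the $k$th run. By (5.9),

$$\theta_k/32\le-g(t_n,y_n)\le\theta_k\le3/32$$

there. So $Q_C$ leaves $x_n-\lambda Ax_n$ fixed, and $t_{n+1}-t_n\ge h\theta_k/32$. Over the run, $t_n$ increases by at least $2^{-10}$. This happens for infinitely many $k$, contradicting convergence. If $t_n\to t_\infty\ge1/8$, the same argument applies to $1/4-t_n$ and even $k$.

Hence $\{t_n\}$ diverges, and $\{x_n\}$ does not converge weakly. □
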